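\documentclass[11pt,a4paper]{scrartcl}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{alg}{Algorithm}

\begin{document}

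\begin{center}
{\LARGE\bfseries
\textsf{Maximal robust positively invariant sets at the critical\\[2mm] disturbance scaling for polytopic state constraints}}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
The maximal robust positively invariant (MRPI) set of a strictly stable linear discrete-time system is nonempty up to a critical scaling of the disturbance set and empty beyond it. It is known to be finitely determined for every other scaling. For polytopic state constraints, we settle the critical case: we give necessary and sufficient conditions for the critical MRPI set to be finitely determined and for it to contain the origin in its interior. If the disturbance set is also a polytope and the facets touched by the minimal invariant set are given, a finite algebraic test decides finite determinedness. If, in addition, just one facet is touched (or one opposite pair, with symmetric disturbances), which is the generic case, we find the exact upper growth rate of the number of set iterations near the critical scaling. In this case we also find the exact H\"older exponent of the MRPI set as the scaling rises to its critical value, provided the origin remains interior.

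\section{Introduction}

The maximal robust positively invariant (MRPI) set consists of the states from which a disturbed system never violates its constraints. It is a standard ingredient of robust model predictive control and of other set-based designs (see, e.g., \cite{Blanchini1999,Kolmanovsky1998}). We study this set for strictly stable linear systems
\begin{equation}
\label{eq:system}
x(k+1) = A\,x(k) + E\,d(k)
\end{equation}
subject to
\begin{equation}
\label{eq:constraints}
x(k)\in\X \quad\text{and}\quad d(k)\in\alpha\,\D^\ast \quad\text{for all } k\in\N,
\end{equation}
where $\alpha>0$ scales a nominal disturbance set $\D^\ast$. The MRPI set $\Pp_{\max}^\alpha$ is the limit of a decreasing set iteration. It is \emph{finitely determined} if the limit is reached after finitely many steps, and the number $\kappa(\alpha)$ of steps is its \emph{determination index}.

Schulze Darup, Schaich, and Cannon \cite[Thm.~6]{SchulzeDarup2016} analyzed the critical scaling factor (CSF) $\alpha^\ast$, the largest scaling for which $\Pp_{\max}^\alpha$ is nonempty. Extending \cite[Thm.~6.3]{Kolmanovsky1998}, they showed that $\Pp_{\max}^\alpha$ is finitely determined and varies continuously if $\alpha\neq\alpha^\ast$, and that it contains the origin in its interior if $\alpha<\alpha^\ast$. For $\alpha=\alpha^\ast$, their examples show that the first and the last property may hold or fail, and no criterion is given. Yet every design that maximizes the tolerated disturbance ends at this value. Other results on the determination index do not cover it either. Upper bounds on the index appear in \cite{Nguyen2011} and, for undisturbed systems, in \cite{Ossareh2023}. The recent work of Wang and Axehill \cite{Wang2026} treats general linear difference inclusions. It proves finite determinedness and an upper bound on the index under a positive containment margin, and that margin vanishes at $\alpha^\ast$. The exact stopping tests in \cite{Kolmanovsky1998,Wang2026} confirm finite determinedness once it has occurred, but they cannot rule it out.

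In this paper, we close the gap in \cite[Thm.~6]{SchulzeDarup2016} for polytopic $\X$ (see Thm.~\ref{thm:main}). First, for any compact convex $\D^\ast$ with the origin in its interior, we characterize both finite determinedness and the interior property at $\alpha^\ast$. We also show that finite determinedness at $\alpha^\ast$ is equivalent to boundedness of $\kappa$ on $(0,\alpha^\ast)$. Second, for polytopic $\D^\ast$, we turn the characterization into a finite test, which takes as input the facets of $\X$ that the minimal invariant set touches. Third, for polytopic $\D^\ast$ and generic contact, we determine how $\Pp_{\max}^\alpha$ behaves near $\alpha^\ast$. With $\delta=\alpha^\ast/\alpha-1$, we prove
$$
\limsup_{\alpha\uparrow\alpha^\ast}\frac{\kappa(\alpha)}{\ln(1/\delta)}=\frac{1}{\ln(1/\lambda_-)}
$$
for an explicit number $\lambda_-$ that is zero or the modulus of an eigenvalue of $A$. The margin argument in \cite{SchulzeDarup2016} yields only an upper bound, with the spectral radius in place of $\lambda_-$. If the origin remains interior at $\alpha^\ast$, the same number fixes the H\"older exponent with which $\Pp_{\max}^\alpha$ approaches $\Pp_{\max}^{\alpha^\ast}$.

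Several tools come from the theory of positive systems. Roitman and Rubinstein \cite{Roitman1992} characterized the linear recursions that can be rewritten with nonnegative coefficients, and Farina and Benvenuti \cite{Farina1997,Benvenuti2006} gave spectral conditions for the cone spanned by one orbit to be polyhedral. The eigenvalue conditions in our definition of $\lambda_-$ are modeled on theirs, although here the faces of $\D^\ast$ matter as well (see Exmp.~\ref{exmp:faces}). We further use a theorem of Berstel \cite{Berstel2011} and the eigenvector test for controllability with positive inputs \cite{Evans1977}. Eventually constant maximizing inputs were used to decide reachability in \cite{Fijalkow2019}.

Section~\ref{sec:prelim} fixes the setting and recalls the facts we need. The main theorem is stated and proved in Sect.~\ref{sec:main}, and the finite test follows in Sect.~\ref{sec:test}. Section~\ref{sec:examples} contains examples, and Sect.~\ref{sec:conclusion} concludes.

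\section{Notation, Assumptions, and Preliminaries}
\label{sec:prelim}

\subsection{Notation}

A C-set is a compact convex set with the origin in its interior. Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$. For a row vector $v$, the support function of a set $\U$ is $h_\U(v):=\sup_{u\in\U}vu$. It is applied to matrices row by row. The set of finite nonnegative combinations of elements of $\U$ is $\cone\,\U$, and $\lin\K:=\K\cap(-\K)$ is the lineality space of a convex cone $\K$. The norm $\|\cdot\|$ is Euclidean. The letters $a$ and $C$ denote positive constants that do not depend on $\alpha$ or on time indices and may change from line to line. We write $f\asymp g$ for $a\,g\le f\le C\,g$. For $\lambda=0$, a term $O(j^p\lambda^j)$ vanishes for large $j$, and $1/\ln(1/\lambda):=0$.

\subsection{Assumptions and known properties of the MRPI set}

\begin{assum}
\label{assum:basic}
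All eigenvalues of $A\in\R^{n\times n}$ have modulus less than one, and $E\in\R^{n\times m}$ is nonzero. The sets $\X$ and $\D^\ast$ are C-sets, and $\X=\{x\in\R^n \,|\, c\,x\le1 \text{ for all } c\in\Hh\}$ is a polytope, where $\Hh$ contains one row per facet.
\end{assum}

Up to a change of coordinates, this is the setting of \cite{SchulzeDarup2016} with polytopic $\X$. Let
$$
\Rr_k^\alpha:=\bigoplus_{j=0}^{k-1}\alpha\,A^jE\,\D^\ast,\qquad
\Rr_\infty^\alpha:=\bigcup_{k\in\N}\Rr_k^\alpha,\qquad
\Ss_k^\alpha:=\bigcap_{j=0}^k (A^j)^{-1}(\X\ominus\Rr_j^\alpha),
$$
with $\Rr_0^\alpha=\{0\}$. Then $\Pp_{\max}^\alpha=\Ss_\infty^\alpha:=\bigcap_k\Ss_k^\alpha$. This set is nonempty if and only if $\alpha\le\alpha^\ast$, where $\alpha^\ast\in(0,\infty)$ is the largest $\alpha$ with $\Rr_\infty^\alpha\subseteq\X$. In that case, $\Rr_\infty^\alpha$ is the minimal invariant set (see \cite{Kolmanovsky1998} and \cite[Lems.~4 and~5, Thm.~6]{SchulzeDarup2016}). We abbreviate
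$$
\D:=\alpha^\ast\D^\ast,\qquad \Rr_k:=\Rr_k^{\alpha^\ast},\qquad \Rr:=\mathrm{cl}(\Rr_\infty^{\alpha^\ast}),\qquad \Pp:=\Pp_{\max}^{\alpha^\ast},\qquad h:=h_\Rr .
$$
The function $h$ is nonnegative and sublinear, and
\begin{equation}
\label{eq:h}
h(v)=\sum_{j=0}^\infty h_\D(vA^jE)=h_{\Rr_k}(v)+h(vA^k)\qquad\text{for every } k\in\N.
\end{equation}
By the definition of $\alpha^\ast$, we have $\max_{c\in\Hh}h(c)=1$.

\begin{defn}
The elements of $\Cc:=\{c\in\Hh\,|\,h(c)=1\}$ are the contact rows. The contact is one-sided if $\Cc=\{c\}$, and two-sided if $\Cc=\{c,-c\}$ and $\D^\ast=-\D^\ast$. In either case it is called simple, and we set $\Sigma:=\{1\}$ or $\Sigma:=\{1,-1\}$, respectively.
\end{defn}

The quantitative results use a second assumption.

\begin{assum}
\label{assum:simple}
The set $\D^\ast$ is a polytope and the contact is simple.
\end{assum}

Simple contact is generic. For fixed facet normals, two facets are touched simultaneously only if the vector of facet offsets lies on one of finitely many hyperplanes. For symmetric $\X$ and $\D^\ast$, the same holds for two pairs of opposite facets.

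We measure the distance to the CSF by $\delta:=\alpha^\ast/\alpha-1$ and rescale the iterates to $\T_k^\delta:=(1+\delta)\,\Ss_k^\alpha$ for $k\in\N\cup\{\infty\}$. By~\eqref{eq:h},
\begin{equation}
\label{eq:T}
\T_k^\delta=\{x \,|\, cA^jx\le b_{c,j}+\delta \text{ for all } c\in\Hh,\ j\le k\},\qquad b_{c,j}:=1-h(c)+h(cA^j).
\end{equation}
We write $\T_k:=\T_k^0$, so that $\Pp=\T_\infty$. Note that $\T_k^\delta\subseteq2\X$ for $\delta\le1$. The inequalities of the contact rows read
$$
Y_j(x)\le\delta,\qquad\text{where}\quad Y_j(x):=\max_{c\in\Cc}\,\big(cA^jx-h(cA^j)\big).
$$
The other rows have $1-h(c)>0$. Since $A^j\to0$, they have the following two properties.
\begin{enumerate}
\item[(N1)] From some fixed time $j$ on, their inequalities hold for all $x\in2\X$ and all $\delta\ge0$.
\item[(N2)] There is an $\eta>0$ such that all their inequalities hold if $\dist(x,\Rr)\le\eta$ and $\delta\ge-\eta$.
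\end{enumerate}
The two quantities of interest are
$$
\kappa(\alpha):=\inf\{k\in\N\,|\,\Ss_k^\alpha=\Pp_{\max}^\alpha\}\quad\text{and}\quad
\epsilon(\alpha):=\inf\{\epsilon\ge0\,|\,\Pp_{\max}^\alpha\subseteq(1+\epsilon)\,\Pp\},
$$
where $\inf\emptyset=\infty$. For $\alpha<\alpha^\ast$, we have $\Pp\subseteq\Pp_{\max}^\alpha$, so $\epsilon(\alpha)$ measures continuity in the sense of \cite[Thm.~6(iii)]{SchulzeDarup2016}.

\subsection{Known properties of recurrence sequences}

Consider a nonzero sequence $(y_j)_{j\in\N}$ of scalars or vectors that satisfies a linear recurrence. Its \emph{roots} are those of its minimal recurrence polynomial, and the roots of largest modulus $\sigma$ are \emph{dominant}. Its \emph{type} is $(\sigma,q)$, where $q+1$ is the largest multiplicity of a dominant root. If $0<\sigma<1$, then $\sum_{i\ge j}\|y_i\|\asymp(j+1)^q\sigma^j$. If $\sigma=0$, then $y_q$ is the last nonzero term.

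For $c\in\Cc$, we call the roots of $(cA^j)_j$ the \emph{modes} of $c$. Every scalar solution of the corresponding minimal recurrence equals $(cA^jx)_j$ for some vector $x$, which is real if the solution is real. Let $(\sigma_c,q_c)$ be the type of $(cA^j)_j$, and let $(\rho_c,q_c')$ be the type of the impulse response $(cA^jE)_j$. Since $\|cA^j\|\asymp\sum_{i\ge j}\|cA^i\|$ and $h(cA^j)\asymp\sum_{i\ge j}\|cA^iE\|$, we have
\begin{equation}
\label{eq:growth}
\|cA^j\|\asymp(j+1)^{q_c}\sigma_c^j\ \text{ if }\sigma_c>0,\qquad
h(cA^j)\asymp(j+1)^{q_c'}\rho_c^j\ \text{ if }\rho_c>0.
\end{equation}

The next lemma is Berstel's theorem \cite[Ch.~8, Sect.~1]{Berstel2011}. The two lemmas after it are also known (see \cite{Hardy1952,Roitman1992} for Lem.~\ref{lem:poly}), and short proofs are given in the appendix.

\begin{lem}
\label{lem:berstel}
Let $y_t=\nu M^t b$ with an entrywise nonnegative row $\nu$, matrix $M$, and column $b$. If $(y_t)$ is not eventually zero, each dominant root is its modulus times a root of unity.
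\end{lem}

\begin{lem}
\label{lem:poly}
Let $f$ be a nonzero real polynomial without positive roots whose roots have modulus less than $\tau\in(0,1)$. Then $f$ divides a nonzero polynomial with nonnegative coefficients. It also divides a polynomial $Q(w)=w^L-\sum_{i<L}\mu_iw^i$ with $\mu_i\ge0$, $Q(\tau)=0$, and $\sum_i\mu_i<1$.
\end{lem}

\begin{lem}
\label{lem:rational}
Let $\vartheta\in\R$ and $M\ge2$. If positive integers $n_i=O(M^i)$ satisfy $\dist(n_i\vartheta,\Z)=o(M^{-i})$ as $i\to\infty$, then $\vartheta$ is rational.
\end{lem}

\section{The MRPI set at and near the critical scaling}
\label{sec:main}

\subsection{Statement of the main result}

Finite determinedness of $\Pp$ will be characterized by the following condition. For $N\ge1$, let
$$
B:=A^N,\qquad \G:=\{cA^j\,|\,c\in\Cc,\ n\le j<n+N\},\qquad \K(\J):=\cone\{gB^t\,|\,g\in\J,\ t\in\N\},
$$
where $\J$ is any finite set of rows.

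\begin{defn}
\label{def:periodic}
A row $g$ settles at $w\in\Rr_N$ if $gB^tw=h_{\Rr_N}(gB^t)$ for all large $t$. The periodic cone condition holds if, for some $N\ge1$, the set $\G$ is a union of subsets $\J$ such that the rows in $\J$ settle at a common point and $\K(\J)$ is finitely generated.
\end{defn}

Settling means that a maximizer of $gA^jEd$ over $d\in\D$, i.e., a worst-case disturbance, can be chosen eventually $N$-periodic in $j$.

Under Assum.~\ref{assum:simple}, the behavior near the CSF is governed by two rates. The rate $\lambda_+$ applies above $\alpha^\ast$ and the rate $\lambda_-$ below it. We write $\sigma:=\sigma_c$ and $\rho:=\rho_c$.

\begin{defn}
\label{def:regular}
For two-sided contact, let $\lambda_+:=\rho$. For one-sided contact, let $\lambda_+$ be the maximum of $\rho$ and the positive real modes of $c$. The contact is regular if $\lambda_+=\sigma>0$ and every dominant mode has multiplicity one and equals $\sigma$ times a root of unity.
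\end{defn}

For regular contact, let $\ell\ge1$ be the least integer for which some $s\in\Sigma$ satisfies $s\zeta^\ell=\sigma^\ell$ for all dominant modes $\zeta$. Let $\Pi$ be the spectral projector of $A$ for the dominant modes, and let $\Pi'$ be the one for the modes with $s\zeta^\ell\in(0,\sigma^\ell)$. Let $\F_j$ be the face of $\D$ on which $cA^j\Pi Ed$ is maximal, and set
\begin{equation}
\label{eq:phi}
\omega_j:=\max_{d,d'\in\F_j}cA^jE\,(d-d'),\qquad \varphi(j):=\|cA^j\Pi'\|+\sum_{i\ge j}\omega_i .
\end{equation}
From $cA^{j+\ell}\Pi=s\sigma^\ell cA^j\Pi$, we get $\F_{j+\ell}=s\F_j$. Hence $\omega_{j+\ell t}$ is the largest of the finitely many numbers $|cA^{j+\ell t}E(d-d')|$, where $d,d'$ are vertices of $\F_j$. The dominant modes do not contribute to these recurrence sequences in $t$. Thus $\varphi$ is either eventually zero or satisfies $\varphi(j)\asymp j^p\lambda^j$ for large $j$, where $p\in\N$ and $\lambda\in(0,\sigma)$ is the modulus of a mode.

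\begin{defn}
For regular contact, $\lambda_-$ is the rate $\lambda$ of $\varphi$, with $\lambda_-:=p:=0$ if $\varphi$ is eventually zero. For simple contact that is not regular, $\lambda_-:=\lambda_+$ and $p:=n$.
\end{defn}

\begin{thm}
\label{thm:main}
Under Assum.~\ref{assum:basic}, the following statements hold for $\Pp=\Pp_{\max}^{\alpha^\ast}$.
\begin{enumerate}
\item[(i)] $\Pp$ is a C-set if and only if $(cA^j)_j$ and $(cA^jE)_j$ have the same type for every $c\in\Cc$. In this case $\epsilon(\alpha)\to0$ as $\alpha\uparrow\alpha^\ast$. Otherwise $\epsilon(\alpha)=\infty$ for every $\alpha<\alpha^\ast$.
\item[(ii)] $\Pp$ is finitely determined if and only if the periodic cone condition holds.
\item[(iii)] If $\Pp$ is finitely determined, $\kappa$ is bounded on $(0,\alpha^\ast]$. Otherwise $\kappa(\alpha)\to\infty$ as $\alpha\uparrow\alpha^\ast$.
\end{enumerate}
If Assum.~\ref{assum:simple} is satisfied as well, then the following statements also hold.
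\begin{enumerate}
\item[(iv)] $\Pp$ is finitely determined if and only if $\lambda_-=0$. Moreover,
\begin{equation}
\label{eq:rates}
\limsup_{\alpha\uparrow\alpha^\ast}\frac{\kappa(\alpha)}{\ln(1/\delta)}=\frac1{\ln(1/\lambda_-)}
\qquad\text{and}\qquad
\lim_{\alpha\downarrow\alpha^\ast}\frac{\kappa(\alpha)}{\ln(1/|\delta|)}=\frac1{\ln(1/\lambda_+)} .
\end{equation}
\item[(v)] If the contact is regular and $\lambda_->0$, then
$$
\kappa(\alpha)=\frac{\ln(1/\delta)+p\,\ln\ln(1/\delta)}{\ln(1/\lambda_-)}+O(1)\qquad\text{as }\alpha\uparrow\alpha^\ast.
$$
\item[(vi)] If $\Pp$ is a C-set, exactly one of the following cases occurs as $\alpha\uparrow\alpha^\ast$.
\begin{enumerate}
\item[(a)] $\lambda_-=0$, and $\epsilon(\alpha)=O(\delta)$.
\item[(b)] $0<\lambda_-<\rho$, and $\epsilon(\alpha)\asymp\delta^\theta\,(\ln(1/\delta))^{p(1-\theta)}$ with $\theta:=1-\ln\rho/\ln\lambda_-$.
\item[(c)] $0<\lambda_-=\rho$, and $\epsilon(\alpha)=O(\delta^\theta)$ holds for no $\theta>0$.
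\end{enumerate}
\end{enumerate}
\end{thm}

\subsection{Auxiliary results}

The proof rests on five lemmas. The first extracts a nonnegative recursion from finite determinedness. The second provides the upper bounds in (iv)--(vi), and the last three provide the lower bounds.

\begin{lem}
\label{lem:M}
Let Assum.~\ref{assum:basic} hold and let $\Pp=\T_k$. Let $F$ be the matrix with the rows $cA^j$ for $c\in\Cc$ and $n\le j\le n+k$. Then there is a nonnegative matrix $M$ with $FA=MF$ such that, for all $N\ge1$, $w\in\Rr_N$, and $t\in\N$,
\begin{equation}
\label{eq:gap}
\Lambda_w(t):=h_{\Rr_N}(FA^t)-FA^tw=M^t\Lambda_w(0)\qquad\text{and}\qquad\Lambda_w(0)\ge0 .
\end{equation}
Moreover, if $\J$ is the set of all rows in $\G$ that settle at $w$, then $\K(\J)$ is finitely generated.
\end{lem}

\begin{proof}
For $c\in\Cc$, the inequality $cA^{k+1}x\le h(cA^{k+1})$ holds on the nonempty polytope $\T_k$. By linear programming duality, $cA^{k+1}=\sum_{c'\in\Hh,\,j\le k}\nu_{c',j}\,c'A^j$ with $\nu\ge0$ and
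$$
\sum\nu_{c',j}\,b_{c',j}\le h(cA^{k+1})\le\sum\nu_{c',j}\,h(c'A^j),
$$
where the second inequality is sublinearity. Since $b_{c',j}=1-h(c')+h(c'A^j)$, only contact rows occur, and both inequalities are equalities. By~\eqref{eq:h}, $h$ is a sum of sublinear functions, so equality holds for each summand:
$$
h_\D(cA^{k+1+t}E)=\sum\nu_{c',j}\,h_\D(c'A^{j+t}E)\qquad\text{for all }t\in\N.
$$
The block companion matrix $M$ built from these multipliers therefore satisfies $FA=MF$ and $h_\D(FA^{t+1}E)=M\,h_\D(FA^tE)$. Summing over $N$ consecutive values of $t$ gives~\eqref{eq:gap}.

For the last claim, enlarge $k$ so that $k\ge N-1$. Let $\J'$ be the set of rows of $F$ that settle at $w$. Every row of $F$ has the form $gB^t$ with $g\in\G$, so $\J\subseteq\J'\subseteq\K(\J)$. Let $f\in\J'$ and $(M^N)_{ff'}>0$. Since $\Lambda_w(Nt+N)=M^N\Lambda_w(Nt)$ and all terms are nonnegative, $f'$ also settles at $w$. As $FB=M^NF$, the cone generated by $\J'$ is invariant under $B$. It therefore equals $\K(\J)$.
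\end{proof}

For regular contact, we need a periodic disturbance that is nearly worst. Let $d_j$ be the average of the vertices of $\F_j$, and set
$$
\hat A:=sA^\ell,\qquad z_j:=\sum_{t=0}^\infty A^tE\,d_{j+t}\in\Rr,\qquad \Delta_j:=h(cA^j)-cA^jz_j .
$$
From $d_{j+\ell}=s\,d_j$, we get $z_{j+\ell}=s\,z_j$ and thus
\begin{equation}
\label{eq:z}
h(cA^{j+\ell i})=cA^j\hat A^iz_j+\Delta_{j+\ell i}\qquad\text{for all }i,j\in\N .
\end{equation}
The rows $\sigma^{-i}cA^i\Pi E$ take finitely many values and differ from $\sigma^{-i}cA^iE$ by $o(1)$. For large $i$, the maximum of $cA^iEd$ over the polytope $\D$ is therefore attained on $\F_i$. Then $h_\D(cA^iE)-cA^iEd_i$ is at most $\omega_i$ and at least $\omega_i$ divided by the number of vertices of $\D$. Summation gives
\begin{equation}
\label{eq:Delta}
\Delta_j\asymp\sum_{i\ge j}\omega_i\qquad\text{for large }j.
\end{equation}

\begin{lem}
\label{lem:recursion}
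Under Assums.~\ref{assum:basic} and~\ref{assum:simple}, there are $\mu_0,\dots,\mu_{L-1}\ge0$ with $\sum_i\mu_i<1$ such that
\begin{equation}
\label{eq:recursion}
Y_{j+L}(x)\le\sum_{i<L}\mu_i\,Y_{j+i}(x)+C\,j^p\lambda_-^j\qquad\text{for all }x\in2\X\text{ and all large }j.
\end{equation}
For regular contact, they can be chosen such that $\sum_i\mu_i\sigma^i=\sigma^L$.
\end{lem}

\begin{proof}
First let the contact be regular. Let $f(w)$ be the product of the factors $w-s\zeta^\ell$ over the modes $\zeta$, counted with multiplicity, for which $s\zeta^\ell\notin(0,\infty)$. Take $Q$ from Lem.~\ref{lem:poly} with $\tau=\sigma^\ell$. Then $cQ(\hat A)=c\,\Pi'Q(\hat A)$, so $\|cA^jQ(\hat A)\|\le C\varphi(j)$. By~\eqref{eq:z},
$$
Y_{j+\ell i}(x)=\max_{\varsigma\in\Sigma}\,cA^j\hat A^i(\varsigma x-z_j)-\Delta_{j+\ell i},
$$
and $0\le\Delta_{j+\ell i}\le C\varphi(j)$ by~\eqref{eq:Delta}. Substituting $\hat A^L=\sum_i\mu_i\hat A^i+Q(\hat A)$ gives $Y_{j+\ell L}\le\sum_i\mu_iY_{j+\ell i}+C\varphi(j)$ on $2\X$. This is the claim, with the coefficients of $Q(w^\ell)$.

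Now let the contact not be regular, so that $\lambda_-=\lambda_+$ and $p=n$. Note that $h(cA^j)=O(j^n\lambda_+^j)$. For one-sided contact, let $f$ be the minimal polynomial of $(cA^j)_j$ with its positive roots removed, and take $Q$ from Lem.~\ref{lem:poly} with any $\tau\in(\sigma,1)$. All roots of $(cA^jQ(A))_j$ are positive modes, so this sequence is $O(j^n\lambda_+^j)$, and~\eqref{eq:recursion} follows. For two-sided contact, let $\sum_ir_iw^i$ be the remainder of $w^L$ modulo the minimal polynomial. It tends to zero as $L\to\infty$. For large $L$, the numbers $\mu_i:=|r_i|$ thus have sum less than one and satisfy $|cA^{j+L}x|\le\sum_i\mu_i|cA^{j+i}x|$. Since $Y_j(x)=|cA^jx|-h(cA^j)$, this again gives~\eqref{eq:recursion}.
\end{proof}

\begin{lem}
\label{lem:witness}
Under Assums.~\ref{assum:basic} and~\ref{assum:simple}, let the contact be regular and $\lambda_->0$. Then there are $j_0\in\N$ and points $x_k\in\T_k$ such that, for all large $k$,
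\begin{equation}
\label{eq:witness}
Y_j(x_k)\ge a\,k^p\lambda_-^k\,\sigma^{j-k}-C\,j^p\lambda_-^j\qquad\text{for all }j\ge k\text{ with }j\equiv j_0\ (\mathrm{mod}\ \ell).
\end{equation}
\end{lem}

\begin{proof}
We perturb one of the points $z_j$ in three directions $\xi_0,\xi_1,\xi_2$.

\emph{Choice of the directions.} The set $\Omega:=\{\varsigma\sigma^{-j}cA^j\Pi\,|\,\varsigma\in\Sigma,\ j\in\N\}$ is one orbit of a finite group of linear maps of its span. Its elements thus have equal length in a suitable inner product. The value $h(\varsigma\sigma^{-j}cA^j\Pi)$ is independent of $\varsigma$ and $\ell$-periodic in $j$. Choose $j_0<\ell$ such that $v:=\sigma^{-j_0}cA^{j_0}\Pi$ minimizes $h$ on $\Omega$, and put $g:=cA^{j_0}$ and $z:=z_{j_0}$. The definition of the faces $\F_j$ gives $vz=h(v)$. Taking the inner product with $v$ provides a vector $\xi_0$ in the range of $\Pi$ with
$$
v\xi_0=1\qquad\text{and}\qquad u\xi_0<1\quad\text{for all }u\in\Omega\setminus\{v\}.
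$$
Next, there is a vector $\xi_1$ in the range of $\Pi$ with
\begin{equation}
\label{eq:xi1}
v\xi_1=0\qquad\text{and}\qquad u(z+\xi_1)<h(u)\quad\text{for all }u\in\Omega\setminus\{v\}.
\end{equation}
Indeed, if $\sigma=\rho$, then $h(v)>0$ by~\eqref{eq:growth}, and we take $\xi_1:=h(v)\xi_0-\Pi z$. If $\sigma>\rho$, then $cA^j\Pi E=0$ for all $j$, so $h(u)=uz=0$ on $\Omega$. In this case the contact is one-sided and $\sigma$ is a mode. We choose $x_+$ with $cA^jx_+=\sigma^j$ for all $j$, note that $ux_+=1$ on $\Omega$, and take $\xi_1:=\xi_0-\Pi x_+$.

Finally, the sequence $(g\hat A^i\Pi')_i$ is zero or has only positive roots, in which case its direction converges. So some $\xi_2$ in the range of $\Pi'$ satisfies $g\hat A^i\xi_2\ge\|g\hat A^i\Pi'\|$ for all large $i$.

\emph{Late inequalities.} Consider $x:=z+\beta(\xi_1-\xi_2)+e\,\xi_0$ for $e\in[0,e_0]$. We fix $\beta\in(0,1]$ and $e_0>0$ so small that $\|A^j(x-z)\|\le\eta$ for all $j$, with $\eta$ from (N2). Take a row $\varsigma cA^j$ with $\varsigma\in\Sigma$, and let $u:=\varsigma\sigma^{-j}cA^j\Pi$. If $u\ne v$, we use
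$$
\sigma^{-j}\big(\varsigma cA^jx-h(cA^j)\big)=u(z+\beta\xi_1)-h(u)+e\,u\xi_0+o(1).
$$
Here $u(z+\beta\xi_1)<h(u)$ by~\eqref{eq:xi1} and $uz\le h(u)$. After decreasing $e_0$, the expression is negative for all $j\ge K$, with $K$ independent of $e$. If $u=v$, minimality of $\ell$ implies $j=j_0+\ell i$ and $\varsigma cA^j=g\hat A^i$ for some $i\in\N$. Then~\eqref{eq:z} gives
\begin{equation}
\label{eq:aligned}
g\hat A^ix-h(cA^j)=e\,\sigma^j-\big(\Delta_j+\beta\,g\hat A^i\xi_2\big).
\end{equation}
We enlarge $K$ to a multiple of $2\ell$ such that the bracket is $\asymp j^p\lambda_-^j$ for $j\ge K$. This is possible by~\eqref{eq:phi} and~\eqref{eq:Delta}. Now let $e:=a\,k^p(\lambda_-/\sigma)^k$ with a small constant $a$. For large $k$, we then have $e\le e_0$ and $Y_j(x)\le0$ for $K\le j\le k+K$.

\emph{Early inequalities.} Let $x_k:=z+A^K(x-z)$. Since $(d_j)$ is $K$-periodic, $z-A^Kz\in\Rr_K$, and so $x_k\in A^Kx+\Rr_K$. By~\eqref{eq:h}, $Y_j(x_k)\le Y_{j+K}(x)\le0$ for all $j\le k$. Together with (N2), this shows $x_k\in\T_k$. For $j=j_0+\ell i$, we use $A^K=\hat A^{K/\ell}$ and compute as in~\eqref{eq:aligned} that
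$$
Y_j(x_k)\ge g\hat A^ix_k-h(cA^j)=e\,\sigma^{j+K}-\Delta_j-\beta\,g\hat A^{i+K/\ell}\xi_2 .
$$
This implies~\eqref{eq:witness}.
\end{proof}

\begin{lem}
\label{lem:rigidity}
Under Assums.~\ref{assum:basic} and~\ref{assum:simple}, let $\rho>0$. Suppose that $\T_k\subseteq(1+\gamma^k)\,\Pp$ for some $\gamma\in(0,1)$ and all large $k$. Then the contact is regular.
\end{lem}

\begin{proof}
Since $\rho>0$, all $b_{c,j}$ are positive. Hence $\T_k$ is a C-set, and so is $\Pp$. This forces $\|cA^j\|\le C\,h(cA^j)$. By~\eqref{eq:growth}, we obtain $\rho=\lambda_+=\sigma$ and $h(cA^j)\asymp(j+1)^q\sigma^j$ with $q:=q_c$. It remains to show that $q=0$ and that every dominant mode is $\sigma$ times a root of unity.

\emph{Limit directions.} The sets $\U_j:=\{\varsigma cA^j/h(cA^j)\,|\,\varsigma\in\Sigma\}$ are uniformly bounded. Let $\Gamma$ be the compact set of their limit points as $j\to\infty$. Every $u\in\Gamma$ satisfies $h(u)=1$ and $h_\Pp(u)\le1$. The Jordan form gives $cA^j=j^q\sigma^j(y_j+O(1/j))$, where $y_j$ is a trigonometric polynomial in $j$ and the error is exponentially small if $q=0$. By simultaneous Diophantine approximation, each $y_j$ is a limit point of the sequence $(y_i)$. Hence $h(y_j)\ge a$ and $\varsigma y_j/h(y_j)\in\Gamma$. It follows that
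\begin{equation}
\label{eq:distGamma}
\max_{u\in\U_j}\dist(u,\Gamma)\text{ is }O(1/j),\text{ and is exponentially small in $j$ if }q=0 .
\end{equation}
Fix a row $u^\ast\in\Gamma$ of largest norm.

\emph{A combination of late rows.} Let $t:=\lceil\chi k\rceil$, where $\chi\in(0,1)$ is so small that $e_k:=\gamma^k\sigma^{-t}$ decays exponentially. Shift a sequence converging to $u^\ast$ back by $t$ steps and pass to a subsequence. This gives $u\in\Gamma$ with $uA^t=\beta u^\ast$ and $\beta=h(uA^t)\ge a\,\sigma^t$. We have $ux\le1+\gamma^k$ on $\T_k$. By duality, $u=\sum_{c'\in\Hh,\,j\le k}\nu_{c',j}\,c'A^j$ with $\nu\ge0$ and $\sum\nu_{c',j}b_{c',j}\le h(u)+\gamma^k$. Using~\eqref{eq:h} and $h_{\Rr_t}(u)\le\sum\nu_{c',j}h_{\Rr_t}(c'A^j)$, we find
$$
\sum\nu_{c',j}\,b_{c',j+t}\le\beta+\gamma^k\le\sum\nu_{c',j}\,h(c'A^{j+t})+\gamma^k .
$$
So the rows $c'\notin\Cc$ have total weight $O(\gamma^k)$. Multiplying the representation of $u$ by $A^t/\beta$ yields
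\begin{equation}
\label{eq:combination}
u^\ast=\sum_i\mu_iu_i+O(e_k),\qquad\sum_i\mu_i=1+O(e_k),\qquad u_i\in\U_{j_i},\qquad\chi k\le j_i\le2k,
\end{equation}
with $\mu_i\ge0$. The upper bound on $\sum_i\mu_i$ comes from the previous display, and the lower bound from applying $h$ to the first relation. Expanding the squares and using the maximality of $\|u^\ast\|$, we obtain
\begin{equation}
\label{eq:variance}
\sum_i\mu_i\|u_i-u^\ast\|^2=\sum_i\mu_i\big(\|u_i\|^2-\|u^\ast\|^2\big)+O(e_k)\le C\max_i\dist(u_i,\Gamma)+C\,e_k .
\end{equation}

\emph{Multiplicities.} Suppose $q\ge1$, and let $\zeta$ be a dominant mode of multiplicity $q+1$. Choose complex vectors $\xi,\xi'$ with $cA^j\xi=j^q\zeta^j$ and $cA^j\xi'=j^{q-1}\zeta^j$. For $u\in\U_j$ and $j\ge1$, we have $|u\xi|\asymp1$ and $u\xi'=u\xi/j$. Hence $u^\ast\xi\ne0$ and $u^\ast\xi'=0$. By \eqref{eq:distGamma}, \eqref{eq:variance}, and the Cauchy--Schwarz inequality, $\sum_i\mu_i\|u_i-u^\ast\|=O(k^{-1/2})$. Applying~\eqref{eq:combination} to $\xi'$ thus gives
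$$
0=\sum_i\mu_i\,\frac{u_i\xi}{j_i}+O(e_k)=u^\ast\xi\,\sum_i\frac{\mu_i}{j_i}+O(k^{-3/2}).
$$
This is impossible for large $k$, because the last sum is at least $(1-o(1))/(2k)$. So $q=0$.

\emph{Arguments.} By~\eqref{eq:distGamma} and~\eqref{eq:variance}, for every large $k$ there is a time $j(k)\in[\chi k,2k]$ such that a row in $\U_{j(k)}$ is exponentially close to $u^\ast$. Let $\zeta=\sigma\exp(2\pi\mathrm{i}\vartheta)$ be a dominant mode, and choose $\xi$ with $cA^j\xi=\zeta^j$. Again $u^\ast\xi\neq0$. Comparing arguments shows that $2j(k)\vartheta$ is exponentially close to a fixed number modulo $1$. Take an integer $M>2/\chi$. Then Lem.~\ref{lem:rational} applies to $2\vartheta$ with $n_i:=j(M^{i+1})-j(M^i)\ge1$, and $\vartheta$ is rational.
\end{proof}

\begin{lem}
\label{lem:irregular}
Under Assums.~\ref{assum:basic} and~\ref{assum:simple}, let the contact not be regular. Then
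$$
\limsup_{\alpha\uparrow\alpha^\ast}\frac{\kappa(\alpha)}{\ln(1/\delta)}\ge\frac1{\ln(1/\lambda_+)}.
$$
\end{lem}

\begin{proof}
Suppose not. Then $\lambda:=\lambda_+>0$. For any $\tau<\lambda$ close enough to $\lambda$ and all large $k$, the choice $\delta=\tau^k$ gives $\kappa(\alpha)\le k$, and therefore
\begin{equation}
\label{eq:fast}
\T_k\subseteq\T_k^{\tau^k}=\T_\infty^{\tau^k}.
\end{equation}

First let $\lambda=\rho$. Then $b_{c',k+1}\ge a\rho^k$ for all $c'\in\Hh$, so~\eqref{eq:fast} implies $\T_k\subseteq(1+C(\tau/\rho)^k)\,\T_{k+1}$. Iterating, we get $\T_k\subseteq(1+C(\tau/\rho)^k)\,\Pp$ with a larger $C$. This contradicts Lem.~\ref{lem:rigidity}.

Now let $\lambda>\rho$, and take $\tau>\rho$. The contact is one-sided and $\lambda$ is a mode. Since the contact is not regular, some dominant mode $\zeta$ falls into one of three cases: $|\zeta|>\lambda$; or $|\zeta|=\lambda$ and $\zeta$ is multiple; or $\zeta=\lambda\exp(2\pi\mathrm{i}\vartheta)$ with irrational $\vartheta$. Put $y_j:=j\,\mathrm{Re}((\zeta/\lambda)^j)$ in the second case and $y_j:=\mathrm{Re}((\zeta/\lambda)^{j+1})$ in the others. Choose real vectors $\xi$ and $x_+$ with $cA^j\xi=y_j\lambda^j$ and $cA^jx_+=\lambda^j$. With $m_k:=\max_{j\le k}y_j$ and a small constant $a$, the point
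$$
x:=a\,\frac{\xi-m_kx_+}{1+|m_k|}
$$
satisfies $\|x\|\le\eta$ and $cA^jx\le0$ for $j\le k$. So $x\in\T_k$, and~\eqref{eq:fast} gives $cA^{k+1}x\le h(cA^{k+1})+\tau^k\le C\tau^k$. That is,
$$
0\le m_{k+1}-m_k\le C\,(1+|m_k|)\,(\tau/\lambda)^k .
$$
Hence $(m_k)$ is bounded and converges exponentially fast. In the first two cases this is false, since $(y_j)$ is unbounded above. In the third case the limit is $1$. So, for each large $k$, one of $\vartheta,2\vartheta,\dots,(k+1)\vartheta$ is exponentially close to an integer. Taking $k=2^i$ contradicts Lem.~\ref{lem:rational}.
\end{proof}

\subsection{Proof and discussion of the main result}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Statement (i). By~\eqref{eq:T}, the compact convex set $\Pp$ is a C-set if and only if $\|cA^j\|\le C\,b_{c,j}$ for all $c\in\Hh$ and $j\in\N$. This is automatic for $c\notin\Cc$. For $c\in\Cc$ with $\sigma_c>0$, it is equivalent to equality of the types by~\eqref{eq:growth}. The same is true if $\sigma_c=0$, since then $cA^j\ne0$ exactly for $j\le q_c$ and $h(cA^j)>0$ exactly for $j\le q_c'$, where $q_c'\le q_c$.

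As $\alpha\uparrow\alpha^\ast$, the compact sets $\Pp_{\max}^\alpha$ decrease to $\Pp$. If $\Pp$ is a C-set, then $(1+\epsilon)\Pp$ is a neighborhood of $\Pp$ for each $\epsilon>0$ and eventually contains them. If $\Pp$ is not a C-set, no multiple of it contains the C-set $\Pp_{\max}^\alpha$.

\medskip
Statement (ii). Assume the periodic cone condition, and let $\J$ be one of its subsets, with common point $w$. Put $z:=(I-B)^{-1}w$. For $g\in\J$ and large $t$, Eq.~\eqref{eq:h} gives
$$
h(gB^t)=\sum_{i\ge t}h_{\Rr_N}(gB^i)=gB^tz .
$$
The inequality of the row $gB^t$ in $\T_\infty$ thus reads $gB^t(x-z)\le0$. As $\K(\J)$ is finitely generated, it is generated by the rows $g'B^i$ with $g'\in\J$ and $i<L$, for some $L$. So $gB^{t+L}$ is a nonnegative combination of the rows $g'B^{t+i}$. For large $t$, its inequality therefore follows from those of earlier time steps. Together with (N1), this shows that $\Pp$ is finitely determined.

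Conversely, let $\Pp$ be finitely determined and take $M$ from Lem.~\ref{lem:M}. The zero pattern of $M^t$ determines that of $M^{t+1}$, so it is eventually periodic. Let $N$ be a period. By~\eqref{eq:gap}, the zero pattern of $\Lambda_w(t)$ is $N$-periodic from some time on, and this time does not depend on $w\in\Rr_N$. Given $g=cA^{n+j}\in\G$, choose a large $t_0$ and a maximizer $w$ of $gB^{t_0}w$ over $\Rr_N$. The entry of $\Lambda_w(j+Nt)$ for the row $cA^n$ vanishes at $t=t_0$, and hence for all $t\ge t_0$. So $g$ settles at $w$. By the last claim of Lem.~\ref{lem:M}, the rows in $\G$ that settle at $w$ form a suitable subset $\J$ containing $g$.

\medskip
Statement (iii). Let $\Pp=\T_k$. For $c\in\Hh$ and $j\in\N$, duality gives $cA^j=\sum_{c'\in\Hh,\,i\le k}\nu_{c',i}\,c'A^i$ with $\nu\ge0$ and $\sum\nu_{c',i}b_{c',i}\le b_{c,j}$. We may take a basic solution, which is supported on linearly independent rows. There are finitely many such supports, so $\sum\nu_{c',i}\le C\|cA^j\|\le1$ for all $j$ beyond some $j_1$. For these $j$, all $\delta\ge0$, and all $x\in\T_k^\delta$,
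$$
cA^jx\le\sum\nu_{c',i}\,(b_{c',i}+\delta)\le b_{c,j}+\delta .
$$
Thus $\kappa\le\max\{k,j_1\}$ on $(0,\alpha^\ast]$. Conversely, suppose that $\kappa(\alpha)\le k$ along a sequence $\alpha\uparrow\alpha^\ast$. Then $\T_k\subseteq\T_k^\delta=\T_\infty^\delta$ for arbitrarily small $\delta>0$, and so $\T_k=\Pp$.

\medskip
Statements (iv) and (v). If $\lambda_-=0$, Lem.~\ref{lem:recursion} shows that, for large $j$, the inequality $Y_{j+L}\le0$ follows from the earlier ones. By (N1), $\Pp$ is finitely determined, and the first relation in~\eqref{eq:rates} follows from (iii).

Let $\lambda_->0$ and let $\delta>0$ be small. Let $k_\delta$ be the integer part of the fraction in (v), so that $k_\delta^p\lambda_-^{k_\delta}\asymp\delta$. There is a constant $l$ such that the last term in~\eqref{eq:recursion} is at most $(1-\sum_i\mu_i)\,\delta$ for all $j\ge k_\delta+l$. For these $j$, the inequality $Y_{j+L}\le\delta$ follows from the earlier ones. With (N1), we obtain
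$$
\kappa(\alpha)\le k_\delta+O(1).
$$
If the contact is not regular, this bound and Lem.~\ref{lem:irregular} prove the first relation in~\eqref{eq:rates}. If it is regular, apply~\eqref{eq:witness} with $k+l'\le j<k+l'+\ell$ for a large constant $l'$. Since $\lambda_-<\sigma$, this gives $Y_j(x_k)\ge a\,k^p\lambda_-^k$ for large $k$. Whenever $a\,k^p\lambda_-^k>\delta$, we thus have $x_k\in\T_k^\delta\setminus\T_\infty^\delta$ and $\kappa(\alpha)>k$. Hence $\kappa(\alpha)\ge k_\delta-O(1)$, which proves (v) and again the first relation in~\eqref{eq:rates}. In both cases $\kappa$ is unbounded on $(0,\alpha^\ast)$, so $\Pp$ is not finitely determined by (iii).

It remains to treat $\delta<0$. Here $\kappa(\alpha)$ is the first $k$ with $\T_k^\delta=\emptyset$. We claim that, for some $L$,
\begin{equation}
\label{eq:super}
\max_{0\le i\le L}Y_{j+i}(x)\ge-C\,j^n\lambda_+^j\qquad\text{for all }x\in\X\text{ and all large }j.
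\end{equation}
For two-sided contact, this follows from $Y_j\ge-h(cA^j)$. For one-sided contact, let $f$ be the minimal polynomial of $(cA^j)_j$ with its positive roots removed. By Lem.~\ref{lem:poly}, it divides some $\sum_{i\le L}\nu_iw^i$ with $\nu_i\ge0$ and $\sum_i\nu_i=1$. Then $\sum_i\nu_icA^{j+i}$ and $h(cA^j)$ are both $O(j^n\lambda_+^j)$, which gives~\eqref{eq:super}. Consequently, $\T_{j+L}^\delta=\emptyset$ once $j$ is large and $C\,j^n\lambda_+^j<|\delta|$. For the opposite bound, let $\lambda_+>0$. Take $x:=0$ if $\lambda_+=\rho$. Otherwise take $x$ with $\|x\|\le\eta$ and $cA^jx=-a\lambda_+^j$. In both cases $Y_j(x)\le-a\lambda_+^j$ for all $j$. By (N2), $x\in\T_k^\delta$ as long as $|\delta|\le\min\{\eta,a\lambda_+^k\}$. The two bounds prove the second relation in~\eqref{eq:rates}.

\medskip
Statement (vi). By (i), we have $\rho=\lambda_+=\sigma$, so exactly one of the three conditions on $\lambda_-$ holds. If $\lambda_-=0$, then $\Pp=\T_k$ for some $k$. Every nonzero row in~\eqref{eq:T} has $b_{c,j}>0$, because $\Pp$ is a C-set. Hence $\Pp_{\max}^\alpha\subseteq\T_k^\delta\subseteq(1+C\delta)\,\Pp$, which is (a).

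Let $0<\lambda_-<\rho$. Then the contact is regular and $h(cA^j)\asymp\rho^j$. For $x\in\T_\infty^\delta$, put $Z_j:=\rho^{-j}Y_j(x)$. We have $Z_j\le C\delta\rho^{-k_\delta}$ for $j<k_\delta+L$. Since $\sum_i\mu_i\rho^{i-L}=1$, Lem.~\ref{lem:recursion} gives
$$
Z_{j+L}\le\max_{i<L}Z_{j+i}+C\,j^p(\lambda_-/\rho)^j\qquad\text{for }j\ge k_\delta .
$$
The sum of these error terms is $O(\delta\rho^{-k_\delta})$, so $Z_j\le C\delta\rho^{-k_\delta}$ for all $j$. The rows outside $\Cc$ have $b_{c,j}\ge a$. Therefore $x\in(1+C\delta\rho^{-k_\delta})\,\Pp$, and $\epsilon(\alpha)\le C\delta\rho^{-k_\delta}$.

For the lower bound, let $k:=\kappa(\alpha)=k_\delta+O(1)$ and $1+e:=(1+\delta)(1+\epsilon(\alpha))$. The point from Lem.~\ref{lem:witness} satisfies $x_k\in\T_k^\delta=\T_\infty^\delta\subseteq(1+e)\Pp$. Hence $Y_j(x_k)\le e\,h(cA^j)\le C\,e\,\rho^j$. Dividing~\eqref{eq:witness} by $\rho^j$ and letting $j\to\infty$ gives $e\ge a\,k^p(\lambda_-/\rho)^k\asymp\delta\rho^{-k_\delta}$. Since $e-\epsilon(\alpha)=O(\delta)$ and $\rho^{-k_\delta}\to\infty$, we get $\epsilon(\alpha)\asymp\delta\rho^{-k_\delta}$. Now (b) follows from $\rho^{-k_\delta}=\lambda_-^{-k_\delta(1-\theta)}\asymp(k_\delta^p/\delta)^{1-\theta}$.

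Finally, let $\lambda_-=\rho>0$, so that the contact is not regular. Fix $\tau\in(\rho,1)$ and take $\delta=\tau^k$. By (iv), $\kappa(\alpha)\le k$ for large $k$, and hence $\T_k\subseteq(1+\delta)(1+\epsilon(\alpha))\,\Pp$. A bound $\epsilon(\alpha)=O(\delta^\theta)$ with $\theta>0$ would contradict Lem.~\ref{lem:rigidity}. This proves (c).
\end{proof}

For polytopic $\X$, statements (i) and (ii) turn the sufficient conditions in \cite[Thm.~6(iv),(v)]{SchulzeDarup2016} into equivalences for all $\alpha>0$. Statement (iii) is relevant for the scaled invariant sets in \cite{Schaich2015}: one fixed horizon describes $\Pp_{\max}^\alpha$ for all $\alpha<\alpha^\ast$ exactly when $\Pp$ is finitely determined. Statements (i) and (vi) complement the jump found in \cite[Thm.~6(iii)]{SchulzeDarup2016}, which occurs to the right of $\alpha^\ast$. From the left, the MRPI set can be Lipschitz continuous, only H\"older continuous, continuous with no positive H\"older exponent, or discontinuous in the sense of $\epsilon(\alpha)$. All four cases appear in Sect.~\ref{sec:examples}.

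\section{A finite test for finite determinedness}
\label{sec:test}

The periodic cone condition involves an unknown period and infinitely many rows. For polytopic $\D^\ast$, we reduce it to finitely many eigenvalue computations and linear programs. The contact need not be simple.

Call $N\ge1$ \emph{admissible} if $\zeta^N=(\zeta')^N$ whenever $\zeta,\zeta'$ are nonzero eigenvalues of $A$ or moduli of such eigenvalues and $\zeta/\zeta'$ is a root of unity. Such an $N$ exists, and we fix one. Then no quotient of two distinct nonzero eigenvalues of $B=A^N$ is a root of unity. Moreover, a nonzero eigenvalue of $B$ that equals its modulus times a root of unity is positive. All rows below lie in the row space of $A^n$, on which $B$ is invertible.

We first compute the $B$-invariant subspace $\lin\K(\J)$ by iterating the eigenvector test of \cite{Evans1977}. For each positive eigenvalue $\mu$ of $B$, we look for a vector $x$ with
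\begin{equation}
\label{eq:LP}
gB^t(B-\mu I)\,x=0\ \text{ and }\ gx\ge0\quad\text{for all }g\in\J,\ t<n,\qquad\sum_{g\in\J}gx=1 .
\end{equation}
If a solution exists, then $gB^tx=\mu^tgx\ge0$ for all $t$. We may thus delete the rows with $gx>0$ without changing the lineality space, and we repeat the step. If no solution exists, then $\K(\J)$ equals its span. Otherwise, its dual cone relative to this span would be nonzero, closed, pointed, and invariant. By Brouwer's theorem, it would contain an eigenvector with a positive eigenvalue, which solves~\eqref{eq:LP}.

The following algorithm checks the terms of the asymptotic expansion of an orbit one by one.

\begin{alg}
\label{alg:cone}
Test of a row $g$ in a finite set $\J$.
\begin{enumerate}
\item[(i)] Compute $\Ll:=\lin\K(\J)$. If $g\in\Ll$, accept.
\item[(ii)] Reject unless the sequence $(gB^t+\Ll)_t$ in the quotient space has just one dominant root $\mu$ (of any multiplicity) and $\mu>0$. Write $gB^t\equiv t^q\mu^t(v+o(1))$ modulo $\Ll$, with $v\notin\Ll$.
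\item[(iii)] Reject unless $v\in\lin\K(\J\cup\{-v\})$. Replace $\J$ by $\J\cup\{-v\}$ and return to (i).
\end{enumerate}
\end{alg}

\begin{lem}
\label{lem:cone}
Algorithm~\ref{alg:cone} stops after at most $n+1$ rounds. It accepts every $g\in\J$ if and only if $\K(\J)$ is finitely generated.
\end{lem}

\begin{proof}
Let $\K$ be the cone in some round. Since $vB\equiv\mu v$ modulo $\Ll$, we have $\K(\J\cup\{-v\})=\K+\cone\{-v\}$. So step (iii) is passed if and only if $v\in\K$, and the next cone is then $\K+\R v$. Its lineality space is larger, which bounds the number of rounds.

Let the initial cone be finitely generated. Then so is $\K$ in every round. Collect its generators in a matrix $F$, and write $FB=MF$ and $g=\nu F$ with nonnegative $M$ and $\nu$. Whenever $Fx\ge0$, Lem.~\ref{lem:berstel} applies to $gB^tx=\nu M^tFx$. These $x$ form a set with nonempty interior in the annihilator of $\Ll$. For $g\notin\Ll$, we can thus choose $x$ such that $(gB^tx)_t$ has the same roots as $(gB^t+\Ll)_t$. By admissibility, every dominant root is positive, so step (ii) is passed. Since $\K$ is closed and contains $\Ll$, it contains $v$, and step (iii) is passed as well. Hence $g$ is accepted.

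Conversely, let $g$ be accepted. We show by backward induction over the rounds that the orbit of $g$ lies in a finitely generated subcone of $\K$. In the last round, $\Ll$ is such a subcone. Suppose the claim holds for $\K+\R v$. Then there are finitely many $f_i\in\K$ with
$$
gB^t\equiv\sum_i\nu_i(t)f_i+\beta(t)\,v\quad\text{modulo }\Ll,\qquad\nu_i(t)\ge0,\quad\beta(t)\in\R .
$$
By Carath\'eodory's theorem, we may assume that the rows $f_i$ used at each $t$ are linearly independent modulo $\Ll+\R v$. Modulo this space, $gB^t$ is $o(t^q\mu^t)$, and hence so is $\nu_i(t)$. It follows that $\beta(t)=t^q\mu^t(1+o(1))>0$ for large $t$. So the orbit lies in the cone generated by $\Ll$, $v$, the rows $f_i$, and finitely many of its own terms, all of which belong to $\K$. This completes the induction. If every $g\in\J$ is accepted, the sum of the resulting subcones is $\K(\J)$.
\end{proof}

Call a real recurrence sequence \emph{dominantly nonnegative} if it is zero, or if it has just one dominant root and both this root and the coefficient of the leading term are positive. Such a sequence is eventually nonnegative.

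\begin{alg}
\label{alg:test}
Test for finite determinedness of $\Pp_{\max}^{\alpha^\ast}$, given the contact rows $\Cc$.
\begin{enumerate}
\item[(i)] Choose an admissible $N$ and form $B$ and $\G$.
\item[(ii)] For each vertex $w$ of $\Rr_N$, let $\J_w$ be the set of $g\in\G$ such that $(gB^t(w-w'))_t$ is dominantly nonnegative for every vertex $w'$ of $\Rr_N$.
\item[(iii)] Return ``yes'' if the sets $\J_w$ cover $\G$ and Alg.~\ref{alg:cone} accepts every row in every $\J_w$. Otherwise return ``no''.
\end{enumerate}
\end{alg}

\begin{thm}
\label{thm:test}
Let Assum.~\ref{assum:basic} hold and let $\D^\ast$ be a polytope. Then Alg.~\ref{alg:test} returns ``yes'' if and only if $\Pp_{\max}^{\alpha^\ast}$ is finitely determined.
\end{thm}

\begin{proof}
Every row in $\J_w$ settles at $w$. So ``yes'' implies the periodic cone condition by Lem.~\ref{lem:cone}, and Thm.~\ref{thm:main}(ii) applies.

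Conversely, let $\Pp$ be finitely determined, and apply Lem.~\ref{lem:M} with $k\ge N-1$. Let $g\in\G$, and let $w$ be any vertex with $gB^tw=h_{\Rr_N}(gB^t)$ for infinitely many $t$. At least one such vertex exists. The zero pattern of $\Lambda_w$ is eventually periodic, so the equality holds on an infinite arithmetic progression. For another vertex $w'$, consider $y_t:=gB^t(w-w')$. On the progression, $y_t$ is the entry of $\Lambda_{w'}(Nt)=M^{Nt}\Lambda_{w'}(0)$ for the row $g$. Thus the restricted sequence is nonnegative and has the form in Lem.~\ref{lem:berstel}.

Now $y_t=\sum_\mu f_\mu(t)\mu^t$ with polynomials $f_\mu$, where $\mu$ ranges over the nonzero eigenvalues of $B$. By admissibility, no two of these terms merge on a progression. So either $y$ is zero, or each of its dominant roots is its modulus times a root of unity and is therefore positive. In the latter case, the leading coefficient is positive because $y_t\ge0$ on the progression. Hence $g\in\J_w$.

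We have shown that the sets $\J_w$ cover $\G$ and that $\J_w$ consists of all rows in $\G$ that settle at $w$. By Lems.~\ref{lem:M} and~\ref{lem:cone}, the algorithm returns ``yes''.
\end{proof}

Step (ii) is unchanged if $\Rr_N=\alpha^\ast\Rr_N^1$ is replaced by $\Rr_N^1$, so the value of $\alpha^\ast$ is not needed. For rational data, all steps can be carried out exactly with algebraic numbers. The set $\Cc$ is an input. Truncating the series~\eqref{eq:h} eventually excludes every row outside $\Cc$ and thus identifies a simple contact. We do not claim a method that detects other exact ties.

\section{Illustrative examples}
\label{sec:examples}

Unless stated otherwise, $\D^\ast=[-1,1]$. Asymptotic relations refer to $\alpha\uparrow\alpha^\ast$.

\begin{exmp}
Take system no.~5 in \cite[Tab.~1]{SchulzeDarup2016},
$$
A=\begin{pmatrix}0.5&0\\1&0.1\end{pmatrix},\qquad E=\begin{pmatrix}1\\1\end{pmatrix},\qquad\X=\{x\,|\,\|x\|_\infty\le1\}.
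$$
The impulse responses of the two states are $0.5^j$ and $2.5\cdot0.5^j-1.5\cdot0.1^j$, with sums $2$ and $10/3$. So $\alpha^\ast=0.3$, and the contact is two-sided with $c=(\,0\ \ 1\,)$. It is regular with $\rho=\sigma=0.5$ and $\ell=s=1$, and the faces $\F_j$ are points. Hence $\lambda_-=0.1$ and $p=0$. The set $\Pp$ is a C-set but is not finitely determined, and
$$
\kappa(\alpha)=\log_{10}(1/\delta)+O(1),\qquad\epsilon(\alpha)\asymp\delta^{\log_{10}5}.
$$
If the entry $0.1$ is replaced by $-0.1$, the second sum becomes $30/11$ and the contact rows stay the same. Now $\lambda_-=0$, so $\Pp$ is finitely determined and $\epsilon(\alpha)=O(\delta)$.
\end{exmp}

\begin{exmp}
In \cite[Exmp.~2]{SchulzeDarup2016}, the data are
$$
A=\begin{pmatrix}0.5&2\\0&0.9\end{pmatrix},\qquad E=\begin{pmatrix}1\\0\end{pmatrix},\qquad\X=\{x\,|\,\|x\|_\infty\le2\}.
$$
The contact is two-sided with $c=(\,0.5\ \ 0\,)$, $\sigma=0.9$, and $\rho=\lambda_+=\lambda_-=0.5$. Theorem~\ref{thm:main} recovers the observation made there that $\Pp$ is neither a C-set nor finitely determined. It adds that $\epsilon(\alpha)=\infty$ and $\limsup\kappa(\alpha)/\log_2(1/\delta)=1$. The bound based on the spectral radius is larger by a factor of about $6.6$.
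\end{exmp}

\begin{exmp}
Let $A$ be $\rho\in(0,1)$ times the planar rotation by $2\pi\vartheta$ with $2\vartheta\notin\Z$, let $E=(\,1\ \ 0\,)^T$, and let the contact be simple. Both modes appear in the impulse response, so $\Pp$ is a C-set. If $\vartheta$ is rational, the contact is regular with $\Pi=I$ and $\varphi=0$. Then $\Pp$ is finitely determined and $\epsilon(\alpha)=O(\delta)$. If $\vartheta$ is irrational, then $\lambda_-=\rho$. In this case $\Pp$ is not finitely determined, and $\epsilon(\alpha)$ tends to zero but obeys no H\"older bound.
\end{exmp}

\begin{exmp}
\label{exmp:faces}
The shape of $\D^\ast$ matters. Let $A=\mathrm{diag}(0.9,-0.5)$, $E=I_2$, and $\X=\{x\,|\,|x_1+x_2|\le1,\ |x_2|\le10\}$. For both sets $\D^\ast$ below, the contact is two-sided and regular with $c=(\,1\ \ 1\,)$ and $\Pi'=0$. If $\D^\ast$ is the unit ball of the $1$-norm, each $\F_j$ is a vertex, and $\Pp$ is finitely determined. If $\D^\ast$ is the unit ball of the $\infty$-norm, each $\F_j$ is an edge and $\omega_j\asymp0.5^j$. Then $\lambda_-=0.5$, and $\Pp$ is not finitely determined, although the worst-case disturbance is periodic.
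\end{exmp}

\begin{exmp}
\label{exmp:multi}
Contact rows cannot be examined separately. Let $A=\mathrm{diag}(0.9,0.5)$, $E=(\,1\ \ 1\,)^T$, and $\X=\{x\,|\,|x_1|\le\beta,\ |x_1+x_2|\le12\}$ with $\beta\ge10$. Then $\alpha^\ast=1$. For $\beta>10$, the contact is two-sided with $\lambda_-=0.5$, so $\Pp$ is not finitely determined. For $\beta=10$, all four facets are touched. With $N=1$, the two nonnegative rows of $\G$ settle at $E$, and their negatives settle at $-E$. Because $(\,1\ \ 1\,)A=0.5\,(\,1\ \ 1\,)+0.4\,(\,1\ \ 0\,)$, both cones are finitely generated. Hence $\Pp$ is finitely determined.
\end{exmp}

\section{Conclusion}
\label{sec:conclusion}

For strictly stable linear systems with polytopic state constraints, we characterized when the MRPI set at the critical scaling is a C-set and when it is finitely determined. For polytopic disturbance sets and given contact rows, Alg.~\ref{alg:test} decides the latter property. If the contact is also simple, two explicit rates describe the determination index on the two sides of the CSF. If the critical set is moreover a C-set, they also give the exact H\"older exponent.

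Three limitations remain. Unlike \cite[Thm.~6]{SchulzeDarup2016}, our results do not cover nonpolytopic $\X$. The rates are proved only for simple contact, and Exmp.~\ref{exmp:multi} shows that they do not extend row by row. Finally, for contact that is not regular, we have determined only the upper limit of $\kappa(\alpha)/\ln(1/\delta)$ below the CSF.

\appendix

\section{Proofs of the preliminary lemmas}

\begin{proof}[Proof of Lem.~\ref{lem:poly}]
Both claims are preserved under multiplication by a power of $w$, so we may assume $f(0)\neq0$. Choose the sign of $f_1(w):=\pm f(\tau w)$ such that $f_1>0$ on $[0,\infty)$. By P\'olya's theorem \cite[Thm.~56]{Hardy1952}, all coefficients of $f_2:=(1+w)^Mf_1$ are positive for large $M$. This proves the first claim.

The roots of $f_1$ lie in the open unit disc, so the remainder $r_L$ of $w^L$ modulo $f_1$ tends to zero as $L\to\infty$. For large $L>\deg f_2$, the polynomial
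$$
f_3:=r_L+\frac{1-r_L(1)}{f_2(1)}\,f_2
$$
therefore has positive coefficients. Moreover, $w^L-f_3(w)$ is divisible by $f_1$ and vanishes at $1$. So $Q(w):=w^L-\tau^Lf_3(w/\tau)$ has the required form. Finally, $\tau^{L-1}\sum_i\mu_i\le\sum_i\mu_i\tau^i=\tau^L$ gives $\sum_i\mu_i\le\tau<1$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:rational}]
Let $l_i$ be an integer nearest to $n_i\vartheta$. Then
$$
|l_in_{i+1}-l_{i+1}n_i|\le n_{i+1}\,|l_i-n_i\vartheta|+n_i\,|l_{i+1}-n_{i+1}\vartheta|\to0 .
$$
The left-hand side is an integer, so $l_i/n_i$ is eventually constant. Since $l_i/n_i\to\vartheta$, the number $\vartheta$ is rational.
\end{proof}

\end{document}
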